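# Distractions That Keep Improving: A Lower Bound for Tangle Learning Combined with Greedy Strategy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Parity game solvers have two ways to get past a distraction, a vertex that looks better for a player than it is. Attractor-based solvers wait until the opponent attracts it. Valuation-based solvers exploit that its value does not grow. Van Dijk's Two Counters games defeat the first method, but he reports that strategy iteration solves them quickly.

We construct games that defeat both methods working together. We consider solvers that interleave tangle learning with greedy all-switches strategy iteration and with value iteration, using valuations that count priorities. Valuations may be computed for either player, on the whole game or on any single region of that player in the attractor decomposition. All components share the tangles found in decompositions and in greedy strategies. Every such solver needs $2^{\Omega(n^{1/3})}$ learning steps on our games with $n$ vertices, whatever its schedule and tie-breaking, even if value iteration is free. If valuations are computed only on the whole game, the bound is $2^{\Omega(\sqrt n)}$.

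## 1 Introduction

In a parity game, the players Even and Odd move a token forever through a finite graph whose vertices carry priorities. Even wins if the highest recurring priority is even, and Odd wins otherwise. Solvers for these games are a standard part of model checkers and synthesis tools. Quasi-polynomial algorithms have been known since 2017 [5], and recent preprints give polynomial ones of very high degree (see [6]). Practical solvers are mostly based on attractors or on valuations.

Tangle learning [7] is an attractor-based algorithm that remembers subgraphs in which one player wins every cycle. With the Two Counters games, van Dijk [8] gave a $2^{\Omega(\sqrt n)}$ lower bound for it and for related algorithms, supported by experiments and proof sketches. He also identified an exception. Strategy iteration solves these games in polynomial time, because a hidden cycle gains value while the distraction that hides it does not. Conversely, he notes that attractors easily solve Friedmann's hard games for strategy iteration with memory [13].

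This suggests a hybrid, in which attractors remove the distractions that the opponent can attract and valuations overcome the rest. Putting the known hard games side by side does not defeat such a hybrid, since each part is easy for one of its components.

We show that the lower bound extends to a broad class of these hybrids, which we define in Section 5. The solver may follow any schedule, including one chosen with full knowledge of the game. It may also look ahead by any number of value iteration steps.

The idea is to make distractions gain value too. In front of each distraction we put a gadget called a *clock*. Attractors treat a clock as a single vertex. Valuations see it keep improving, always faster than the cycle that it hides, for exponentially many learning steps. The counters follow [8], and the clock adapts ideas of Friedmann [12, 13]. Section 8 gives the details of this debt and the limits of the result.

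## 2 Preliminaries

A parity game $G$ is a finite directed graph without dead ends, on a vertex set $V$. Each vertex has an owner and a priority. We write $\alpha$ for a player and $\bar\alpha$ for the opponent. Player $\alpha$ *wins a cycle* if its highest priority has the parity of $\alpha$.

A strategy $\sigma$ of $\alpha$ picks a successor at vertices of $\alpha$. The graph $G[\sigma]$ keeps these edges and all edges of $\bar\alpha$. We assume that every cycle contains vertices of both players. This can be arranged by subdividing edges, and it holds in our games.

For a number $y$, let $y_k$ be its binary digit of weight $2^k$. We obtain $y_{>k}$ and $y_{\ge k}$ from $y$ by clearing the digits at all other positions. Position $0$ is the least significant, unlike in [8].

## 3 Tangle Learning

**Definition 1** ([7]). A *tangle* of $\alpha$ is a set $U$ with a strategy $\rho$ of $\alpha$ into $U$, such that $G[\rho]$ restricted to $U$ is strongly connected, has a cycle, and has only cycles won by $\alpha$. Its *escapes* are the successors outside $U$ of the $\bar\alpha$-vertices in $U$. A tangle without escapes is a *dominion*.

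The solver keeps a *pool* of tangles. In a subgame $S$, the attractor of a target set for $\alpha$ is its least superset $Z\subseteq S$ that contains:

- every $\alpha$-vertex of $S$ with a successor in $Z$;
- every $\bar\alpha$-vertex of $S$ whose successors in $S$ all lie in $Z$;
- every pool tangle of $\alpha$ inside $S$ whose escapes in $S$ all lie in $Z$.

The *decomposition* starts with $S=V$. It takes the vertices of highest priority in $S$, called *heads*, and removes their attractor for the player of that parity. This attractor is a *region* of that player. The process repeats until $S$ is empty, and earlier regions are called *higher*.

A *search* computes the decomposition and may add to the pool any tangles that lie in a region and contain one of its heads. The tangles extracted by tangle learning are of this kind [7, Lemma 5].

## 4 Strategy Iteration and Value Iteration

We use the valuations of [11], which go back to [4, 14, 17]. Fix a player $\alpha$. The *weight* $w(v)$ is a vector indexed by priorities. Its only nonzero entry is at the priority of $v$, and is $+1$ if that priority has the parity of $\alpha$ and $-1$ otherwise. Vectors are ordered lexicographically, highest priority first. A cycle thus has positive weight if $\alpha$ wins it, and negative weight otherwise.

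A *run* of $\alpha$ has an *arena* $S\subseteq V$ and a valuation $\mu$ on $S$. Edges that leave $S$ are ignored. Every $\alpha$-vertex may *stop* by moving to a sink of value $0$, and a vertex with no successor in $S$ must do so.

Initially $\mu(v)=w(v)$ at the $\alpha$-vertices. At the $\bar\alpha$-vertices we always set
$$\mu(v)=w(v)+\min_{v\to u}\mu(u).$$
This is well defined because these vertices span no cycle. A strategy of $\alpha$ is *greedy* if it picks a successor of largest value everywhere, with arbitrary ties. A run has four operations, where $\sigma$ is any greedy strategy.

- **Sweep.** Replace $\mu(v)$ by $w(v)+\mu(\sigma(v))$ at all $\alpha$-vertices simultaneously.
- **Inspect.** Add to the pool all tangles of $\alpha$ in $S$ whose strategy agrees with $\sigma$.
- **Evaluate.** Inspect $\sigma$. If one of its tangles has no escape in $S$, the run ends. Otherwise, replace $\mu(v)$ by the least weight of a path in $G[\sigma]$ from $v$ to the sink.
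- **Recall.** Take a pool tangle $(U,\rho)$ of $\alpha$ inside $S$ with an escape in $S$. For $v\in U$, let $\lambda(v)$ be the minimum of $w(\pi)+\mu(e)$ over the $\rho$-paths $\pi$ in $U$ that start at $v$ and then step to an escape $e\in S$. At each $\alpha$-vertex of $U$, replace $\mu(v)$ by $\max(\mu(v),\lambda(v))$. We say that the recall *offers* $\lambda$.

Sweeps and evaluations are called *moves*. The valuation is *stable* if a sweep does not change it. Repeated sweeps are value iteration, and repeated evaluations are the greedy all-switches algorithm of [11].

**Lemma 1.** *No operation decreases a value. After a move, every $\alpha$-vertex $v$ has value at least $w(v)$ plus the previous value of any successor. If $\sigma$ is greedy, then $\alpha$ wins all cycles of $G[\sigma]$ in $S$, and $\mu(v)$ is at most the weight of any path in $G[\sigma]$ from $v$ to the sink.*

*Proof.* We show that $\mu(v)\le w(v)+\max_{v\to u}\mu(u)$ always holds at the $\alpha$-vertices. It holds initially because $v$ can stop. Given this inequality, every edge $v\to u$ of $G[\sigma]$ satisfies $\mu(v)\le w(v)+\mu(u)$. Summing along cycles and paths proves the last sentence of the lemma.

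A sweep can only increase values, and therefore preserves the inequality. An evaluation produces $\mu'\ge\mu$ with $\mu'(v)=w(v)+\mu'(\sigma(v))$. It thus gives at least as much as a sweep and preserves the inequality.

After a recall we have $\mu'\ge\lambda$ on $U$, by definition at $\alpha$-vertices and by induction at $\bar\alpha$-vertices. A raised vertex has value $w(v)+\lambda(\rho(v))\le w(v)+\mu'(\rho(v))$, as required. ∎

## 5 Distractions and Combined Solvers

Informally, a distraction [8] is a vertex whose priority lures a player away from a tangle. A run on a region applies both remedies at once. It sees no vertex that the opponent has attracted, and it compares the remaining options by value.

**Definition 2.** A *combined solver* starts with an empty pool and performs the following actions in any order.

1. Perform a search.
2. Start a run of a player $\alpha$, whose arena is $V$ or a region of $\alpha$ in the current decomposition.
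3. Apply an operation to one of its runs.

All runs and searches share the pool. A run on a region is dropped when its arena ceases to be a region. The solver *succeeds* when the pool contains a dominion or a run on $V$ is stable. Searches, inspections and evaluations are *learning steps*, and all other actions are free.

Up to their first dominion, tangle learning and its alternating variant are combined solvers. So is greedy all-switches strategy iteration, with any number of sweeps between evaluations.

**Theorem 1.** *Let $N\ge2$.*

1. *There is a game with $O(N^3)$ vertices and $O(N)$ priorities on which no combined solver succeeds in fewer than $2^N-1$ learning steps.*
2. *There is a game with $O(N^2)$ vertices and $O(N)$ priorities on which the same holds for the combined solvers whose runs all have arena $V$.*

## 6 Counters with Clocks

### 6.1 The clock

A *clock* of player $\alpha$ has a nonempty set of *exits*, which are vertices outside it. Put $\ell_k=N+3k$. The vertices of the clock are listed in Table 1, where $0\le k<N$ unless stated otherwise and $u_k$ denotes $z_{k,\ell_k}$. The *outputs* are the exits and all vertices $f_k$ and $g_k$.

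| Vertex | Owner | Successors |
|---|---|---|
| $s_k$, $0\le k\le N$ | $\alpha$ | all exits; $f_i$ for $k\le i<N$ |
| $z_{k,m}$, $1\le m\le\ell_k$ | $\alpha$ | all outputs; $z_{k,m-1}$, or $p_k$ if $m=1$; $e_{k,m-1}$ if it exists |
| $e_{k,i}$, $k<i<N$ | $\bar\alpha$ | $z_{k,i}$, $c_i$ |
| $p_k$, $f_k$ | $\bar\alpha$ | $t_k$ |
| $t_k$ | $\bar\alpha$ | $u_k$, $h_k$ |
| $c_k$, $h_k$ | $\bar\alpha$ | $s_{k+1}$ |
| $r_k$, $1\le k\le N$ | $\bar\alpha$ | $s_0$ |
| $g_k$, $1\le k\le N$ | $\bar\alpha$ | $u_0,\dots,u_{k-1}$, $r_k$ |

*Table 1: A clock of player $\alpha$.*

All vertices $e_{k,i}$ share one priority, and all vertices $s,z,t,g$ share a *default* priority. The priorities are ordered as follows:
$$e<\text{default}<p_N<p_{N-1}<\dots<p_0<r_1<\dots<r_N<c_0<f_0<h_0<\dots<c_{N-1}<f_{N-1}<h_{N-1}.$$
The default priority and those of the $f_k$ have the parity of $\bar\alpha$. All others have the parity of $\alpha$. The priority $p_N$ is used in Section 6.2. All clocks of a player use the same priorities.

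*Cell* $k$ consists of the *chain* $z_{k,\ell_k},\dots,z_{k,1}$, the *detours* $e_{k,i}$, the *pump* $p_k$, and $t_k$. A *cell cycle* runs down the chain and returns through $p_k$ and $t_k$. Its *number* is $2^k$ plus the sum of $2^i$ over the detours $e_{k,i}$ that it skips.

Each cell stores one digit of a counter that is added to the value of the best exit. The detours make the right cycle depend on the higher digits, so old cycles become useless. The outputs $g_k$ pass on the value of the lowest unfinished cell. That cell has a shorter chain and a stronger pump than all cells above it, so it outruns them.

**Lemma 2.** *(a) The tangles of $\alpha$ inside the clock are the cell cycles.*

*(b) Suppose that a subgame contains the clock and an exit, that the target set avoids the clock, and that every pool tangle meeting the clock lies inside it. Then $\alpha$ attracts the whole clock if some exit is attracted, and $\bar\alpha$ attracts the whole clock if all exits in the subgame are attracted. In all other cases no vertex of the clock is attracted.*

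*Proof.* (a) Suppose that a simple cycle contains some $c_i$, $f_i$ or $h_i$, and take $i$ maximal. From $c_i$ or $h_i$ it would continue to some $f_{i'}$ with $i'>i$. So its highest priority is that of $f_i$, and $\bar\alpha$ wins it.

A cycle won by $\alpha$ therefore avoids these vertices, and hence also all vertices $s$ and $r$. It contains a pump $p_k$, since each detour on it is followed by a vertex of default priority. The only way to $p_k$ is down the chain from $u_k$, so it is a cell cycle. Cells are disjoint and a strategy has at most one cycle in each, which proves (a).

(b) Once $\alpha$ attracts an exit, all $\alpha$-vertices follow, and then all others. Once $\bar\alpha$ attracts all exits, the vertices $s_N,h_{N-1},t_{N-1},f_{N-1},s_{N-1},\dots,s_0$ follow in this order. Then come the vertices $r,g,c,p,e$, and finally the chains from $z_{k,1}$ upwards.

In the other cases, no vertex of the clock can be the first to be attracted. The $\bar\alpha$-vertices have all their successors in the clock, and a cell cycle has the escape $h_k$. Every $\alpha$-vertex has an edge to every exit, so every exit is also an escape of each tangle of $\bar\alpha$ in the clock. ∎

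### 6.2 The counters

For $0\le k\le N$, Even has a *bit* $E_k$ and Odd has a bit $O_k$. We use $E$ and $O$ also as superscripts for the players. Each bit has its own clock, of the same player.

Bit $k$ of player $\alpha$ has a chain $z_{\ell_N}\to\dots\to z_1$ of $\alpha$-vertices. Each of them also has an edge to every output of the clock. A *pump* $p$, owned by $\bar\alpha$ and of priority $p_N$, closes the chain by $z_1\to p\to z_{\ell_N}$. We call $z_{\ell_N}$ the *entry*.

For $k<i\le N$, the edge $z_{i+1}\to z_i$ is replaced by two paths, through *selectors* $a_i$ and $b_i$ owned by $\bar\alpha$. The selectors have the additional edges
$$a_i\to l^\alpha_i,\qquad b_i\to l^{\bar\alpha}_i.$$
Chain vertices and selectors have the default priority of the clock. The tangles inside a bit are its simple cycles, all won by $\alpha$. Such a *bit cycle* has the *number* $2^k$ plus the sum of $2^i$ over the selectors $a_i$ on it.

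| Vertex | Owner | Successors |
|---|---|---|
| $l^E_k$ | Odd | pump of $E_k$ |
| $l^O_k$, $d_k$ | Even | pump of $O_k$ |
| $q_k$ | Odd | $l^E_k$, $d_k$, $D^O$ |
| $D^\alpha$ | $\alpha$ | $K^{\bar\alpha}$ |
| $K^\alpha$ | $\alpha$ | $l^\alpha_N$ |

*Table 2: The remaining vertices, for $0\le k\le N$.*

The vertices $q_k$ have priority $0$. Every other vertex of Table 2 has a priority of its owner's parity. These lie above all priorities of the clocks, in the order
$$l^E_0<l^O_0<d_0<\dots<l^E_N<l^O_N<d_N<D^E<D^O<K^E<K^O.$$
The exits of the clocks are
$$Q(E_k)=\{D^E\}\cup\{d_i: i<k\}\cup\{q_i: i\ge k\},\qquad Q(O_k)=\{D^O,\,l^E_k\}.$$

As in [8], an Even bit is distracted by the unset Odd bits below it, here through the vertices $d_i$. The bit $O_k$ is distracted until $E_k$ is set. The vertex $q_k$ keeps the lower Even clocks running between the setting of $E_k$ and that of $O_k$. The vertex $D^\alpha$ drives all clocks of $\alpha$ in a run on the whole game.

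The game has $O(N^3)$ vertices and $O(N)$ priorities. Every cycle that is not inside a clock passes through the pump and the entry of some bit.

## 7 Analysis

The pool is *at stage* $s$ if both of the following hold.

- Each of its tangles is a bit cycle or lies inside a clock.
- Its bit cycles are exactly those of Even with numbers up to $\lceil s/2\rceil$ and those of Odd with numbers up to $\lfloor s/2\rfloor$.

We only consider $s\le 2^N-2$. For each clock, $X$ denotes the largest number of one of its cell cycles in the pool, or $0$ if there is none.

### 7.1 The decomposition

Let $x=\lfloor s/2\rfloor$, and let $j<N$ be the lowest zero position of $x$. For a zero position $i\le N$, let $i^+$ be the next zero position above it. Let $B(i)$ be the set of $k<i$ with $x_k=\dots=x_{i-1}=1$.

The *current cycle* of a bit uses $a_i$ where $x_i=1$ and $b_i$ where $x_i=0$. For a bit $k<j$, the *late cycle* uses $a_i$ for $i\le j$ and agrees with the current cycle above $j$. Late cycles have numbers above $x+1$, so they are not in the pool.

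| Head | Other vertices of the region |
|---|---|
| $K^O$ | $D^E$ |
| $K^E$ | $D^O$ |
| $d_i$ | if $i<N$: the clocks of $E_k$ for $i<k\le i^+$; the current cycle of $E_{i^+}$ |
| $l^O_i$ | for $k\in B(i)$: the current cycle of $E_k$, $l^E_k$, the clock of $O_k$ |
| $l^E_i$ | $q_i$; the clock and current cycle of $O_i$; for $k\in B(i)$: the current cycle of $O_k$, $l^O_k$, $d_k$, $q_k$; if $i=j$: the clocks of $E_0,\dots,E_j$ |
| pump of $E_j$ | the rest of the current cycle of $E_j$ |

*Table 3: The regions for even $s$. The index $i$ ranges over the zero positions of $x$ up to $N$.*

| Head | Other vertices of the region |
|---|---|
| $l^O_{j^+}$ | as before, and the current cycle of $E_j$, $l^E_j$, the clock of $O_j$ |
| $d_j$ | as before, and $q_j$; the clocks of $E_0,\dots,E_j$; for $k<j$: the late cycle of $E_k$, $l^E_k$, the clock of $O_k$ |
| $l^O_j$ | for $k<j$: the late cycle of $O_k$, $l^O_k$, $d_k$, $q_k$ |
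| pump of $O_j$ | the rest of the current cycle of $O_j$ |

*Table 4: The changes for odd $s$. The last two rows replace the three lowest regions of Table 3.*

The tables list one cycle of each bit. A selector that is not on this cycle is called *unlisted*.

**Lemma 3.** *At stage $s$, the regions are those of Tables 3 and 4, where each unlisted selector lies in the region of its successor $l$.*

*Proof.* We check that each row is attracted to its head once the higher rows are removed, and that nothing from a lower row is attracted. For clocks, both follow from Lemma 2. A clock of $\alpha$ lies in the highest region of $\alpha$ that contains an exit. If there is none, it lies in the lowest region that contains an exit.

We use one observation about the tables. An unlisted selector in a bit of $\alpha$ lies in a region of its owner $\bar\alpha$. The only exception occurs for odd $s$. Then the selectors $b_i$ with $i\le j$ in Even bits lie in the region of $l^O_j$, which is the lowest Even region.

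*Each row is attracted.* Read the row from left to right, taking $k$ in decreasing order. The vertices $l,d,q,D$ and the unlisted selectors follow a successor. Whenever such a vertex belongs to the opponent of the attracting player, its other successors have already been removed. There are three kinds of listed cycle outside the lowest region.

- The cycle is listed in the same row as its clock. Its chain has edges to the attracted exit. Its selectors follow, because their successors $l$ are already attracted or removed, and so does its pump.
- The cycle is in the pool. All its escapes are already attracted or removed.
- It is the late cycle of $O_k$. Even attracts $a_j$, and then the whole cycle backwards from there, because no chain vertex has another successor left.

The lowest region is a single cycle, attracted to its pump.

*Nothing else is attracted.* Every vertex has a successor in its own row or a lower one. So the opponent of its owner cannot attract it to a higher region as a single vertex.

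Nor does a vertex have a successor in a higher region of its owner. For a chain vertex of $\alpha$, no output lies in a region of $\alpha$ above the chain, and the observation covers the selectors. For a selector, any successor in a region of its owner lies in the selector's row or a lower one. For pumps and the vertices of Table 2, the claim is immediate from the tables.

It remains to consider bit cycles in the pool. A listed one lies in a single region and has the head of that region as an escape, so no higher region attracts it. Any other one contains an unlisted selector, which shares its region with an escape of the cycle. By the observation, that region belongs to the opponent or is the lowest region of the cycle's player. In the first case the cycle is never attracted. In the second it is not attracted to a higher region, and its chain has been removed before that region is computed. ∎

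No head other than the lowest has a successor in its own region. A search can therefore add only the cycle of the lowest region. This cycle has number $x+1$, and adding it takes the pool to stage $s+1$.

### 7.2 Valuations in a clock

Fix a clock of $\alpha$. We compare vectors at two precisions. We write $a\approx b$ if $a$ and $b$ agree from priority $p_N$ upwards. We write $a\preceq b$ and $a\prec b$ for comparisons that ignore all entries below the priority of $r_1$.

**Lemma 4.** *Consider a run of $\alpha$ whose arena contains the clock. Suppose that the following have held throughout the run.*

- *(H1) The pool is at some stage, and $X\le 2^N-2$.*
- *(H2) The largest value of an exit in the arena is a constant $\beta>0$, which has a nonzero entry above all priorities of the clock.*
- *(H3) Either the chain of the clock's bit is outside the arena, or the arena contains a cycle of that bit and recalls of its cycles offer only values $\prec\beta$.*

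*Then $\mu$ is not stable, and every greedy strategy $\sigma$ satisfies the following.*

- *(a) In the clock and its bit, $\sigma$ takes only exits of value $\beta$.*
- *(b) If the chain of the bit is in the arena, $\sigma$ moves from its entry to an output.*
- *(c) Every cell cycle of $\sigma$ has number at most $X+1$.*

*Proof.* Claim (a) is immediate from (H2). For the rest, we treat the bit, if present, as cell $N$ with entry $u_N$.

Write $C_k,-F_k,H_k,P_k,R_k$ for the weights of $c_k,f_k,h_k,p_k,r_k$, and put $R_0=0$. Let $\delta$ be the weight of a detour, and let $M$ be the largest value of an output. Define
$$\nu(y)=\beta+\sum_{k:\,y_k=1}(H_k-F_k).$$

**The invariant.** Given $y$, call cell $k<N$ *full* if $y_{>k}+2^k\le X$ and all its chain values are $\approx\nu(y_{>k})+H_k+P_k$. Call a cell *low* if all its chain values are $\preceq\nu(y)+R_N$. The chain values of a full cell are $\succ\nu(y)+R_N$.

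We show that from the first move on there is a number $y$ such that:

- (I1) $\mu(s_k)\approx\nu(y_{\ge k})$ for all $k$;
- (I2) every cell is full or low, and cell $k$ is full if $y_k=1$.

In particular $y\le X$. The invariant and the order of the priorities give
$$\mu(f_k)\approx\nu(y_{>k}+2^k)\ \text{ if $k$ is full},\qquad \mu(f_k)\prec\nu(y_{>k})\ \text{ if $k$ is low},\qquad \mu(g_k)\preceq\nu(y)+R_k.\tag{1}$$
Hence $M\succeq\nu(y)$.

Next, $\mu(c_i)\approx C_i+\nu(y_{>i})$. If $y_i=1$, this value is $\prec\nu(y)$, and we call the detours $e_{k,i}$ *shut*. If $y_i=0$, it is $\succ\nu(y_{>k})+H_k$ for all $k<i$, and we call them *open*.

A greedy strategy never takes a shut detour. It prefers an open detour to the direct edge, since the detour adds $\delta$. Say that $\sigma$ *closes* a cell if it contains a cycle of that cell. We conclude:
$$\text{if $\sigma$ closes cell $k<N$, then the cycle has number } y_{>k}+2^k\text{ and no shut detour}.\tag{2}$$

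**The first move.** Before the first move, all values in the clock and on the chain of the bit are $\prec\beta$, even after recalls. So every $s_k$ and every chain vertex moves to a best exit, and (b) and (c) hold. The first move raises these values and establishes the invariant with $y=0$ and all cells low.

**Recalls.** Suppose that a recalled cycle of cell $k<N$ has no shut detour. Then its number is at least $y_{>k}+2^k$, and its worst escape is $h_k$. So the cell is full afterwards.

If the cycle has a shut detour, the recall offers only values $\prec\nu(y)$. By (H3), the same holds for cell $N$. Recalls therefore preserve the invariant, with the same $y$.

**A pending cell.** Call a full cell $k$ *pending* if $y_k=0$. Suppose that such cells exist. Let $i$ be the highest, and put $y'=y_{>i}+2^i$.

By (1), $f_i$ is the unique best output, with value $\approx\nu(y')$. This is $\succ$ the chain values of all low cells and all cells below $i$. It is $\prec$ the chain values of the full cells $k\ge i$. So a greedy strategy behaves as follows.

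- It moves to $f_i$ from every $s_k$ with $k\le i$, and from every chain vertex of a low cell or a cell below $i$.
- It closes the full cells $k\ge i$, with the cycles given by (2).
- From $s_k$ with $k>i$, it moves to $f_{k'}$ for the least $k'\ge k$ with $y_{k'}=1$, or to a best exit if there is no such $k'$.

This gives (b) and (c). A move now establishes the invariant for $y'$, and all cells below $i$ become low. For a sweep this is immediate. For an evaluation it follows by downward induction on $k$, since the worst escape of each closed cell $k$ is $h_k$. No cell is pending afterwards.

**Quiet periods.** A *quiet period* is a maximal stretch of the run with no pending cell. It begins with one of the moves just described, after which
$$\mu(z)\le w(z)+M\quad\text{for all chain vertices $z$ of low cells}.\tag{3}$$
During the period, greedy strategies close all full cells and choose at each $s_k$ as in the last item above. So moves preserve (I1) and the full cells. It remains to control the low cells.

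Let $j$ be the lowest zero position of $y$. By (H1), $j<N$. Let $[a]$ denote $a$ with all entries below the priority of $p_j$ deleted, so that $[P_k]=0$ for $k>j$. The output $g_j$, or for $j=0$ the bound (1), shows that $[M]\ge[\nu(y)+R_j]$.

Call a chain vertex $z$ *ahead* if $\mu(z)+\delta\ge M$. The *front* of a low cell is the largest $m$ such that its chain vertex with index $m$ is ahead, or $0$ if none is. If the front is $\varphi$, then every chain vertex with index at least $\varphi+2$ moves to an output. After a move, such a vertex satisfies (3). It is then not ahead, because $w(z)+\delta<0$. Thus a move advances a front by at most one. A recall that does not end the period advances no front.

We prove by induction over the period that:

- (Q1) all chain values of low cells are $\preceq\nu(y)+R_j$;
- (Q2) every low cell $k>j$ has $[\mu(z)]\le[M]$ on its chain, and its front is at most $\ell_j+1$.

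Both hold at the start, when all fronts are $0$. Since $\mu(g_i)<\mu(u_j)$ for $i>j$, (Q1) implies $M\preceq\nu(y)+R_j$.

Since $\ell_k\ge\ell_j+3$, (Q2) implies that $u_k$ moves to an output in every low cell $k>j$. This gives (b). The only low cell that can be closed is $j$, and by (2) its cycle has number $y+1$. This gives (c).

Consider first a sweep, or a recall that does not end the period. It preserves (Q1). It also leaves every chain value of a low cell $k>j$ with $[\mu(z)]\le[M_{\rm old}]$. If it increases $[M]$, then the fronts of all these cells drop to $0$.

Now consider an evaluation. In a low cell that is not closed, each chain vertex has a $\sigma$-path to a chosen output that passes at most one pump. By (1), that output is an exit, some $g_i$, or some $f_i$ with $y_i=1$. So the cell stays low. There are two cases.

- Cell $j$ is closed. Its cycle enters the pool, the cell becomes full, and the period ends.
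- Cell $j$ is not closed. The $\sigma$-path from $u_j$ reaches an output before the pump, so the new value of $u_j$ is below the new $M$. Hence no $g_i$ with $i>j$ attains $M$, and $[M]=[\nu(y)+R_j]$. In particular $[M]$ has not increased. The paths to outputs give (Q1) and the first part of (Q2).

So every increase of $[M]$ within the period resets the fronts of all low cells above $j$. To complete (Q2), we show that $[M]$ increases within any $\ell_j+1$ consecutive moves of the period.

Let $M_0$ be the value of $M$ before these moves. By Lemma 1, after one move $[\mu(u_j)]\ge[M_0]$. As $\mu(h_j)\succ M_0$, it follows that $[\mu(p_j)]\ge[M_0]+P_j$. Each further move carries this bound one step up the chain, and after $\ell_j$ more moves it holds at $u_j$. The other successors of $g_{j+1}$ are $r_{j+1}$ and entries of full cells, and they have values $\succ\nu(y)+R_j$. Therefore $[\mu(g_{j+1})]\ge[M_0]+P_j$.

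This proves (Q2), and with it the invariant. The same argument shows that repeated sweeps increase $M$ in a quiet period. Outside quiet periods, the next sweep changes a value. So $\mu$ is never stable. ∎

### 7.3 Runs on regions and on the whole game

In the next two lemmas we assume that (H1) has held for all clocks so far. Call a tangle *harmless* if it satisfies one of the following.

- It is already in the pool.
- It lies inside a clock of the player who does not win it.
- It is a cell cycle with number at most $X+1$, for the $X$ of its clock.

**Lemma 5.** *In a run on a region other than the lowest, every tangle of a greedy strategy is harmless.*

*Proof.* Let $R$ be the region and $\alpha$ its player. Tables 3 and 4 show three facts.

1. A clock of $\alpha$ in $R$ has exactly one exit in $R$. This exit is the head, or it is $q_j$ and its only successor in $R$ is the head.
2. A bit of $\alpha$ whose chain is in $R$ has only its listed cycle in $R$. Either that cycle is in the pool and no output of the bit's clock is in $R$, or it is not in the pool and the whole clock is in $R$.
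3. If the chain of a bit of $\bar\alpha$ is in $R$, then no output of its clock is in $R$.

The head has no successor in $R$. So a path in $R$ that leaves a bit either goes to its clock or exit and never returns to a bit, or goes through a vertex $l$ towards a bit with a larger index. Hence every cycle in $R$ lies inside a clock or inside a bit.

The value of the head is its weight, at all times. Facts 1 and 2 thus give (H2) and (H3) for every clock of $\alpha$ in $R$. By Lemma 4(b), a greedy strategy has no bit cycle that is outside the pool. Lemmas 2(a) and 4(c) cover the tangles inside these clocks. ∎

**Lemma 6.** *A run on $V$ is not stable, and every tangle of a greedy strategy in it is harmless.*

*Proof.* Let $\alpha$ be the player of the run and $\sigma$ a greedy strategy. Let $W$ consist of the bits of $\bar\alpha$ without their selectors $b_i$, the vertices $l^{\bar\alpha}_k$, and, if $\alpha$ is Even, the vertices $d_k$.

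The $\alpha$-vertices of $W$ have no edge out of $W$ except to the sink, and $\bar\alpha$ can stay in $W$. Every cycle in $W$ lies in a bit and is won by $\bar\alpha$. By Lemma 1, staying in $W$ therefore leads to the sink. So every value on $W$ is at most the weight of a path whose priorities do not exceed that of $d_N$.

It follows that $\mu(K^{\bar\alpha})<0$. Hence $\sigma$ stops at $D^\alpha$, and $\mu(D^\alpha)=w(D^\alpha)$ at all times. Every other exit of a clock of $\alpha$ lies in $W$, or is an $\bar\alpha$-vertex $q_k$ with a successor in $W$. Its value is thus $\prec w(D^\alpha)$. This gives (H2) with $\beta=w(D^\alpha)$.

Every bit cycle in the pool has number below $2^N$ and so contains $b_N$. For a bit of $\alpha$, its escape $l^{\bar\alpha}_N$ lies in $W$, which gives (H3). Lemma 4 thus applies to all clocks of $\alpha$, and the run is not stable.

It remains to show that every cycle of $G[\sigma]$ lies inside a clock. Call a vertex *dead* if no $\sigma$-path from it reaches a bit of $\bar\alpha$.

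By Lemma 4(a) and (b), the paths from the pump of a bit of $\alpha$ pass its entry and then stay in its clock or stop at $D^\alpha$. So these pumps are dead and lie on no cycle. Hence $l^\alpha_k$, $K^\alpha$ and $D^{\bar\alpha}$ are dead. If $\alpha$ is Odd, then $d_k$ is dead as well. So is $q_k$, where $\sigma$ prefers $D^O$ to $l^E_k\in W$. For either player, all exits of the clocks of $\bar\alpha$ are dead.

A cycle that is not inside a clock must then pass through a bit of $\bar\alpha$ and avoid dead vertices. It can leave that bit only towards a bit of $\bar\alpha$ with a larger index. So it stays inside the bit and is won by $\bar\alpha$, contradicting Lemma 1. ∎

### 7.4 Proof of Theorem 1

We claim that after $t\le 2^N-2$ learning steps, the pool is at a stage $s\le t$ and every clock has $X\le t$. This holds for the empty pool, and free actions do not change the pool.

By Lemma 3, a search or a learning step on the lowest region adds at most the cycle that leads to the next stage. By Lemmas 5 and 6, any other learning step adds only harmless tangles. It leaves the stage unchanged and raises each $X$ by at most one. The claim follows by induction.

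Such a pool contains no dominion. Its bit cycles contain $b_N$, its cell cycles have an escape $h_k$, and its other tangles have the exits of their clock as escapes. By Lemma 6, no run on $V$ is stable. This proves part 1.

For part 2, keep only one clock for each player $\alpha$, with the single exit $D^\alpha$. Give each chain vertex of a bit of $\alpha$ edges to the outputs of this clock and to the vertices of the bit's set $Q$. This game has $O(N^2)$ vertices.

The clock of $\alpha$ now lies in the region of $K^{\bar\alpha}$. The rest of Lemma 3 is unchanged, because chains are attracted through their direct edges to $Q$. In a run on $V$, the vertices of $Q$ other than $D^\alpha$ have values $\prec\beta$, so a greedy strategy never takes them from a chain. Bits do not influence the clock, so Lemma 4 applies to each bit separately. The proof of Lemma 6 and the induction above then go through as before. ∎

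## 8 Discussion

Lower bounds for parity games usually address one kind of solver. Friedmann gave them for the classical rules of strategy iteration [12] and for Fearnley's variant with memorised snares [10, 13]. Van Dijk, Loho and Maat treated symmetric strategy iteration [9], and Qiao and Yao treat a lookahead over sequences of single switches [15]. Benerecetti, Dell'Erba and Mogavero built robust worst cases for the recursive algorithm [2]. Ah-Fat and Huth point out how hard it is to make different solving mechanisms interact [1]. Hybrids of other kinds appear in [3, 16], and our theorem does not cover them. We know of no earlier superpolynomial lower bound for solvers in which tangle learning and valuations exchange tangles.

The closest work is [8], from which we take the two counters, their selectors and the idea of distracting one counter by the other. The pair $f_k,h_k$ follows Friedmann's cycle gates. The chains that close one edge at a time follow his stubborn cycles and deceleration lanes [12]. Defeating memory by offering exponentially many versions of a cycle comes from [13] and [8]. Our recall operation plays the role of snares, but the rules differ, and Theorem 1 does not contain the result of [13].

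Two ingredients are added here. The clock is timed by its own lowest unfinished cell, so it withstands every mixture of sweeps, evaluations and recalls. The clocks are also placed so that attractors cannot see them, while every relevant run sees a constant best exit.

The theorem is limited to the solvers of Definition 2. It does not cover non-greedy switches, small progress measures, tangles taken from the opponent's best response, arenas made of several regions short of the whole game, or decompositions that forget tangles. The games are easy for some other methods. For example, the cycle of $E_N$ is a dominion, and a Büchi test finds it.

For runs on the whole game, our bound has the same order $2^{\Omega(\sqrt n)}$ as the Two Counters bound. For runs on regions we use a separate clock for each bit, which lowers the exponent to $1/3$. We do not know whether this loss is necessary.
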